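# ON NORM CONVERGENCE OF A LEAST SQUARES METHOD OF OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

The least squares method of Morrison [1] was carried over to Banach spaces and mixed constraints by Grzegórski and Popławska [2]. By their main result ([2], Theorem 5), the computed values tend to the constrained minimum if the auxiliary problems are solved exactly, a lower estimate of the minimum is known, and the minimum depends continuously on the admitted violation of the constraints. That theorem gives no rate and does not assert that the computed points converge.

For convex problems, the related level-set methods reach infeasibility $\varepsilon$ in $O(\log(1/\varepsilon))$ steps [3], but without the continuity assumption they find the dual value instead of the minimum [4]. For an augmented Lagrangian method in Banach spaces, Kanzow, Steck and Wachsmuth [5] show under weak semicontinuity assumptions that weak limit points are solutions. They obtain norm convergence of the whole sequence for strongly convex problems in reflexive spaces.

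We modify the method of [2] and prove the following for problems which have a solution. The auxiliary problems are to be solved globally, either exactly or with tolerances satisfying condition (1) below.

- In any Banach space, with no continuity assumption and no initial estimate, the error in the value after $k$ auxiliary problems is at most $2^{-k+o(k)}$.
- If the space is reflexive and the objective and the penalty are weakly lower semicontinuous, then *the whole sequence of points converges in norm to a single global solution*. Convexity, coercivity, uniqueness and constraint qualifications are not needed. Under a Hölder error bound the convergence is geometric.
- In the class of deterministic methods described in Section 4, reflexivity is also necessary, even for convex problems. For continuous coercive auxiliary problems the ratio $1/2$ cannot be lowered.

The first statement rests on bisection of the level, a standard device (cf. [4]). The other two are, to our knowledge, new. Our way of selecting the points is related to the selection theorems of Jayne and Rogers [6] and to the choice of a point in a closed set by successive exclusions [7], [8]. The negative results use the resisting oracle technique of Nemirovski and Yudin [9].

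**1.** Let $B_1$, $B_2$ be real Banach spaces, let $f,g_1,\dots,g_n$ be real functionals on $B_1$, and let $A\colon B_1\to B_2$.

PROBLEM 1 (the constrained minimum). Minimize $f(x)$ subject to $g_i(x)\ge0$, $i=1,\dots,n$, and $A(x)=0$.

We assume throughout that the set $S$ of solutions is non-empty, and we denote the minimum by $\bar f$. Fix $\lambda_i>0$ and a functional $h$ on $B_2$ with $h[0]=0$ and $h[y]>0$ for $y\ne0$. Following [2], for $L=(l_1,\dots,l_n)$ put

$$P(x,L)=h[A(x)]+\sum_{i=1}^n\lambda_i\big(g_i(x)-l_i^2\big)^2 .$$

Further, let

$$p(x)=\min_L P(x,L),\qquad m(d)=\inf\{f(x):p(x)\le d\}.$$

Thus $p(x)=0$ exactly at the feasible points. The continuity assumption of [2] says that $m(d)\to\bar f$ as $d\to0+$. We write $K(\zeta,\rho)$ for the closed ball with centre $\zeta$ and radius $\rho$, and $t_+=\max(t,0)$.

PROBLEM 2 (the unconstrained minimum). Given a level $M$ and balls $K(\zeta_j,\rho_j)$, $j=1,\dots,J$, minimize

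$$F=\big(f(x)+l_0^2-M\big)^2+P(x,L)+\sum_{j=1}^J\big(\rho_j-\|x-\zeta_j\|-l_{n+j}^2\big)^2$$

over $x\in B_1$ and $l_0,\dots,l_{n+J}\in R$.

This is the auxiliary problem of [2] for the objective $f(x)+l_0^2$ with $J$ further inequalities.

A *test* with tolerance $\tau\ge0$ consists in finding a point at which $F\le\inf F+\tau$. Any such point may be returned. If $\tau=0$ and the infimum is not attained, nothing is returned. The test is *accepted* if it returns a point with $F\le\tau$, and *rejected* otherwise.

**2.** The iteration of [2] is

$$M_{r+1}=M_r+\Big(\min_x\big[(f(x)-M_r)^2+p(x)\big]\Big)^{1/2}.$$

It can fail even for rational data. Let $B_1=B_2=R$, $n=0$, $h[y]=y^2$, and, with $t=1/(1+x^2)$, let $f(x)=2t^2-t$ and $A(x)=xt^2$. Then $\bar f=1$, and the expression to be minimized is

$$(2t^2-t-M_r)^2+t^3(1-t).$$

At $t=0$ it has the value $M_r^2$ and the derivative $2M_r$. For $M_r<0$ its minimum on $[0,1]$ is therefore less than $M_r^2$ and is attained at some $t>0$. Hence the iteration started at $M_1<0$ is well defined, but all $M_r$ are negative.

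Our method uses only the following two properties of Problem 2.

THEOREM 1. (a) *If $M\ge\bar f$ and the balls contain a common point of $S$, then the test is accepted.*

(b) *The point $x$ returned by an accepted test satisfies*

$$f(x)\le M+\sqrt\tau,\qquad p(x)\le\tau,\qquad \|x-\zeta_j\|\le\rho_j+\sqrt\tau\quad(j=1,\dots,J).$$

Proof. In (a), the variables $l_i$ can be chosen so that $F=0$ at the common point. In (b), each of the non-negative terms of $F$ is at most $\tau$, q.e.d.

Put $\varepsilon_r=2^{-r^2}$. We use tolerances $0\le\tau_r\le\varepsilon_r^2$ such that, for all sufficiently large $r$,

$$\|x\|\le r+1\ \text{ and }\ p(x)\le\tau_r\quad\Longrightarrow\quad f(x)\ge\bar f-\varepsilon_r. \tag{1}$$

*In the exact case $\tau_r=0$, which is that of [2], condition (1) holds for every problem.*

It also holds for sufficiently small positive $\tau_r$, depending on the problem, if $m$ is continuous at $0$, or if $B_1$ is reflexive and $f$, $p$ are weakly sequentially lower semicontinuous. In the latter case, failure for a fixed $r$ and every $\tau_r>0$ would give, as a weak limit, a feasible point with $f\le\bar f-\varepsilon_r$.

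**3.** The algorithm produces levels $M_r$, auxiliary points $y_r$ and approximations $x_r$. It also keeps a finite ordered list of balls.

The centres of these balls are taken from a sequence $z_1,z_2,\dots$, where $z_i$ is a convex combination of $y_0,\dots,y_{i-1}$ with rational coefficients. The coefficients are prescribed in advance so that every finite rational system of convex coefficients, completed by zeros, occurs infinitely often. Consequently,

$$\text{every tail of }\{z_i\}\text{ is dense in the closed convex hull of }\{y_r\}. \tag{2}$$

ALGORITHM. Start with $M_0=0$, $x_0=y_0=0$ and the empty list. Stage $r=1,2,\dots$ consists of the following steps, all tests having the tolerance $\tau_r$.

1. Put $b=M_{r-1}$ and $a=b-4\varepsilon_{r-1}$. Test the levels $a$ and $b$ with the single ball $K(0,r)$. Unless $a$ is rejected and $b$ is accepted, put $a=-r$, $b=r$.

2. While $b-a>\varepsilon_r$, test the level $(a+b)/2$ with the ball $K(0,r)$. This level replaces $b$ if accepted and $a$ if rejected. At the end put $M_r=b+2\varepsilon_r$.

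3. Append one ball to the list. If the list is empty, this ball is $K(0,r)$. If it goes into place $j\ge2$, and that place is being filled for the $i$-th time, it is $K(z_i,2^{-j})$. (Here $i\le r$, so $z_i$ is known.)

4. Test the level $M_r$ with all the balls of the list. After a rejection delete the last ball and test again, until a test is accepted or the list is empty. Let $y_r$ be the point returned by the accepted test, or $y_r=0$ if the list has become empty.

5. Put $x_r=y_r$, $i=0$, $i'=r+1$. While $i'-i>1$, take $j=\lfloor(i+i')/2\rfloor$ and test the level $M_r$ with the single ball $K(x_{r-1},2^{-jr})$. If the test is accepted, put $i=j$ and replace $x_r$ by the returned point. Otherwise put $i'=j$.

Let $k_r$ be the number of tests made in the first $r$ stages.

THEOREM 2. *If (1) holds, then $\bar f\le M_r<\bar f+3\varepsilon_r$ for all large $r$, and $k_r=r^2+O(r\log r)$.*

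Proof. Let $r>|\bar f|$ be so large that (1) holds and $K(0,r)$ meets $S$. By Theorem 1(a), a level rejected in step 1 or 2 is less than $\bar f$. If a level $M$ is accepted there, the returned point satisfies $\|x\|\le r+1$ and $p(x)\le\tau_r$, whence

$$\bar f-\varepsilon_r\le f(x)\le M+\varepsilon_r .$$

Thus every accepted level is at least $\bar f-2\varepsilon_r$. It follows that $a<\bar f\le b+2\varepsilon_r$ after step 1 and throughout step 2. At the end $b\le a+\varepsilon_r$, which gives the first assertion.

Once this assertion holds for $r-1$ as well, the two levels tested in step 1 satisfy $b\ge\bar f$ and $a<\bar f-\varepsilon_{r-1}\le\bar f-2\varepsilon_r$. Hence $b$ is accepted and $a$ is rejected. Steps 1 and 2 then take

$$2+\log_2(4\varepsilon_{r-1}/\varepsilon_r)=2r+3$$

tests. In step 4 each rejection deletes a ball, and only one ball is appended in each stage. So this step takes at most $2r$ tests in the first $r$ stages together. Step 5 takes at most $\lceil\log_2(r+1)\rceil$ tests in stage $r$. Summation gives the second assertion, q.e.d.

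Call stage $r$ *late* if $M_s\ge\bar f$ for all $s\ge r$.

LEMMA 1. *If, after step 3 of a late stage, the first $j$ balls of the list contain a common point of $S$, then none of them is ever deleted.*

Indeed, the $j$-th ball would have to be deleted first. This requires the rejection of a test with exactly these $j$ balls at a level $M_s\ge\bar f$, contrary to Theorem 1(a), q.e.d.

We now prove the main result.

THEOREM 3. *Suppose that Problem 1 has a solution and that (1) holds, for example that $\tau_r=0$.*

(a) *The sequence $\{x_r\}$ is bounded and, for all large $r$,*

$$p(x_r)\le\tau_r,\qquad |f(x_r)-\bar f|\le4\varepsilon_r=2^{-k_r+o(k_r)} .$$

(b) *If $B_1$ is reflexive and $f$, $p$ are weakly sequentially lower semicontinuous, then $\{x_r\}$ converges in norm to a solution of Problem 1.*

(c) *Let $B_1$ be arbitrary, let $S$ be closed, and let $0<\beta\le1$. Suppose that on each bounded set, with a constant $c$ depending on the set,*

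$$\operatorname{dist}(x,S)\le c\big[(f(x)-\bar f)_++p(x)\big]^\beta . \tag{3}$$

*Then there is an $x^*\in S$ such that $\|x_r-x^*\|\le2^{-\beta k_r+o(k_r)}$. If $\tau_r=0$ for all $r$, then (3) is needed only at feasible points.*

Proof. (a) If the list became empty infinitely often, then at some late stage its first place would receive a ball $K(0,r)$ meeting $S$. By Lemma 1 this ball would stay for ever, a contradiction. Hence from some stage on the first place is occupied by a fixed ball. Therefore $\{y_r\}$ is bounded, and for large $r$ both $y_r$ and $x_r$ come from accepted tests at the level $M_r$. By Theorems 1 and 2,

$$f(x)\le\bar f+4\varepsilon_r,\qquad p(x)\le\tau_r\qquad\text{for }x=x_r\text{ and }x=y_r. \tag{4}$$

If step 5 ends with $i=0$, then $x_r=y_r$. Otherwise

$$\|x_r-x_{r-1}\|\le2^{-ir}+\varepsilon_r\le2^{1-r}. \tag{5}$$

Let $\pi(r)$ be the last stage not exceeding $r$ in which step 5 ended with $i=0$, and put $\pi(r)=0$ if there is none. By (5),

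$$\|x_r-y_{\pi(r)}\|\le2^{1-\pi(r)} . \tag{6}$$

So $\{x_r\}$ is bounded, and (1) gives $f(x_r)\ge\bar f-\varepsilon_r$ for large $r$. Together with (4) and Theorem 2 this proves (a).

(b) We show by induction that each place of the list is eventually occupied by a fixed ball. For the first place this has been done. Suppose that from some stage on the first $j$ places hold the balls $U_1,\dots,U_j$.

The bounded sequence $\{y_r\}$ has a subsequence converging weakly to some $y$. By (4) and semicontinuity, $y\in S$. By Theorem 1(b) and the weak lower semicontinuity of the norm, $y\in U_1\cap\dots\cap U_j$. By Mazur's theorem, $y$ lies in the closed convex hull of $\{y_r\}$. Hence, by (2),

$$y\in K(z_i,2^{-j-1})\qquad\text{for infinitely many }i.$$

Suppose that place $j+1$ is filled infinitely often. Then it receives one of these balls at a late stage, when $U_1,\dots,U_j$ are already fixed. By Lemma 1 this ball is never deleted, a contradiction. So the place is filled only finitely often. On the other hand, once $U_1,\dots,U_j$ are fixed, a vacancy in place $j+1$ is always filled in the next stage. Thus some ball stays there for ever, and the induction is complete.

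For each $j\ge2$ and all large $r,s$, Theorem 1(b) now gives

$$\|y_r-y_s\|\le2^{1-j}+\varepsilon_r+\varepsilon_s .$$

Hence $\{y_r\}$ converges in norm. If $\pi(r)\to\infty$, then $\{x_r\}$ has the same limit by (6). Otherwise (5) holds for all large $r$, and $\{x_r\}$ is a Cauchy sequence. In both cases its limit belongs to $S$ by (4) and semicontinuity.

(c) Put $d_r=\operatorname{dist}(x_r,S)$. By (3) and (4), $d_r\le c(5\varepsilon_r)^\beta$ for large $r$. At the end of step 5 of a late stage, either $i=r$ or the test with the ball $K(x_{r-1},2^{-(i+1)r})$ has been rejected. In the second case this ball does not meet $S$. Hence

$$2^{-ir}\le\max(\varepsilon_r,\,2^rd_{r-1})\le2^{-\beta r^2+O(r)} .$$

In particular $i\ge1$ for large $r$, and (5) gives $\|x_r-x_{r-1}\|\le2^{-\beta r^2+O(r)}$. Summing, we find that $x_r$ tends to a point $x^*$ with $\|x_r-x^*\|\le2^{-\beta r^2+O(r)}$. Since $d_r\to0$ and $S$ is closed, $x^*\in S$. It remains to apply Theorem 2, q.e.d.

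The algorithm uses neither $c$ nor $\beta$. Since $k_{r+1}/k_r\to1$, the rates in (a) and (c) hold after any number $k$ of tests for the last approximation completed.

For the following class one sequence of positive tolerances serves all problems.

COROLLARY. *Let $B_1$ be a Euclidean space, let $f$ and $p$ be continuous and semialgebraic, and let Problem 1 have a solution. If $\tau_r=4^{-r^3}$, then there are $x^*\in S$ and $\beta>0$ such that*

$$|f(x_r)-\bar f|\le2^{-k_r+o(k_r)},\qquad\|x_r-x^*\|\le2^{-\beta k_r+o(k_r)} .$$

Proof. We use the Hörmander–Łojasiewicz inequality ([10], Theorem 2.6.6 with Proposition 2.6.2): if $\varphi$ and $\psi$ are continuous semialgebraic functions on $B_1$, and $\varphi=0$ wherever $\psi=0$, then

$$|\varphi(x)|^N\le c(1+\|x\|^2)^q|\psi(x)|$$

for some $c>0$ and positive integers $N,q$.

Take first $\varphi=(\bar f-f)_+$ and $\psi=p$. This gives (1), because $c(1+(r+1)^2)^q4^{-r^3}\le\varepsilon_r^N$ for large $r$. Taking $\varphi=\operatorname{dist}(\cdot,S)$ and $\psi=(f-\bar f)_++p$ gives (3). Thus Theorem 3 applies, q.e.d.

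The Corollary covers the example of Section 2. It also covers all polynomial and all semidefinite programs whose minimum is attained, including those with a duality gap.

**4.** We show that reflexivity and weak semicontinuity cannot be omitted from Theorem 3(b), and that the rate in Theorem 3(a) is the best possible. This remains so when much more general auxiliary problems are solved exactly.

Fix a non-zero continuous linear functional $f$. A *simple problem* is Problem 1 with this objective and the single constraint $-G(x)\ge0$, where $G\ge0$ is Lipschitz, a solution exists, and $m$ is continuous at $0$. Here $p=G^2$. The problem is *convex* if $G$ is convex.

A *question* is a function $\Phi\colon C\times[0,\infty)\to[0,\infty)$, with $\emptyset\ne C\subset B_1$, which is continuous and strictly increasing in the second argument. An *answer* gives the number

$$\inf_{x\in C}\Phi\big(x,G(x)\big),$$

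together with a minimizer and the value of $G$ there, or else the statement that no minimizer exists.

A *method* is any deterministic rule which forms, from the first $k$ answers, a point $\xi_k$ and the next question. It *solves* a problem if $\xi_k$ converges to a solution for every choice of correct answers.

Penalty terms with arbitrary weights, regularizing terms and evaluations of $G$ all fit this scheme. So does our algorithm with $\tau_r=0$. After elimination of the $l_i$, its questions are

$$\Phi(x,t)=(f(x)-M)_+^2+t^2+\sum_j(\|x-\zeta_j\|-\rho_j)_+^2 . \tag{7}$$

We construct $G$ while the method runs. Write $B_1=R\times Y$ and $x=(u,y)$, where $f(x)=u$, and use the equivalent norm $|u|+\|y\|$. Let $D_0\subset Y$ be a non-empty closed set of finite diameter $\Lambda$. We keep a function $G$ and numbers $v<w$ and $\sigma>0$. Initially $v=0$, $w=\sigma=1$ and

$$G(x)=G_0(x)=\operatorname{dist}(u,[0,1])+\operatorname{dist}(y,D_0).$$

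Two kinds of moves are allowed.

- We may decrease $w$ or $\sigma$, keeping $w>v$ and $\sigma>0$.
- We may make a *cut* at any $v'\in[v,w)$. For this we choose a non-empty closed set $D\subset D_0$, a number $\kappa\in[0,1]$ with $v'+\kappa\Lambda\le w$, and $0<\eta\le\sigma/(1+\sigma)$. We replace $v$ by $v'$ and $G$ by $\max(G,\eta q)$, where
$$q(x)=v'-u+\kappa\operatorname{dist}(y,D).$$

A cut is *plain* if $\kappa=0$ and $D=D_0$. A point is *frozen* if $u\ge w$ or $G(x)\ge\sigma$.

Since

$$q(x)\le w-u+\operatorname{dist}(y,D_0)\le1+G_0(x),$$

we have $\eta q\le G$ at every frozen point. So no move changes $G$ at a frozen point, and frozen points stay frozen.

After any sequence of moves, $G$ increases to a function $G_\infty\le1+G_0$ with Lipschitz constant $1$. It is convex if $D_0$ and all the sets $D$ are convex. The numbers $v$ increase to a limit $v_\infty$, which lies in all the intervals $[v,w]$.

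Suppose that the sets $D$ have a common point $y$. Then $(v_\infty,y)$ is feasible. For each value taken by $v$ there is an $\eta>0$ with $G_\infty(x)\ge\eta(v-u)$ for all $x$, so $m(d)\ge v-\sqrt d/\eta$. Thus

$$\text{if the sets }D\text{ have a common point, then }G_\infty\text{ defines a simple problem with }\bar f=v_\infty. \tag{8}$$

Call a question *regular* if $B_1=R$, the set $C$ is closed, $\Phi$ is jointly continuous, and $\Phi(x,t)\to\infty$ as $t\to\infty$, uniformly in $x$. For $B_1=R$ the questions (7) are regular.

LEMMA 2. *After finitely many moves, with plain cuts only, any question can be given an answer which is correct for $G_\infty$ whatever moves follow. For a regular question and any $\theta<1/2$, this can be done so that $w-v$ keeps at least the fraction $\theta$ of its value.*

Proof. Let $c=(v+w)/2$. Let $\mu$ and $\nu$ be the infima of $\Phi(x,G(x))$ over $C$ and over $C\cap\{u\ge c\}$, respectively, with $\inf\emptyset=\infty$.

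Suppose first that $\nu>\mu$. Choose $x^0\in C$ with $\Phi(x^0,G(x^0))<\nu$. Make a plain cut at some $c'\in(c,w)$, with $\eta$ so small that this inequality persists. For the new $G$, every $x\in C$ with $\Phi(x,G(x))<\nu$ has $u<c$, and hence $G(x)\ge\eta(c'-c)$. Decrease $\sigma$ so that all these points are frozen. At all other points of $C$ we have $\Phi(x,G_\infty(x))\ge\nu$. So the infimum, the minimizers and the values of the constraint function at the minimizers are the same for $G_\infty$ as for the new $G$. We answer accordingly. The number $c'$ may be taken arbitrarily close to $c$.

Suppose now that $\nu=\mu$. Put $w=c$. The points with $u\ge c$ are then frozen, so the infimum for $G_\infty$ is $\mu$. Every minimizer for $G_\infty$ is therefore a minimizer for $G$.

If some minimizer for $G$ has $u>v$ or $G(x)>0$, we freeze it, decreasing $w$ or $\sigma$ if necessary, and return it. Otherwise we make a plain cut at a point of $(v,w)$. This strictly increases $G$ at each of its former minimizers. Hence $G_\infty$ has no minimizer, and we say so.

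For a regular question, $\Phi(x,G(x))$ is continuous and tends to infinity with $|x|$. If $\nu=\mu$, there is then a minimizer with $u\ge c$, and we return it with no further decrease of $w$, q.e.d.

THEOREM 4. *Let $B_1=R$ and $f(x)=x$. For every method which asks regular questions there are a convex simple problem and correct answers such that*

$$\limsup_{k\to\infty}|f(\xi_k)-\bar f|^{1/k}\ge\tfrac12 .$$

Proof. Here $Y=D_0=\{0\}$. Answer the $k$-th question by Lemma 2 with $\theta=k/(2k+2)$. If $k$ is a square, then after seeing $\xi_k$ replace $[v,w]$ by its first or last quarter, whichever is farther from $\xi_k$. This is done by decreasing $w$ or by a plain cut. The distance of $\xi_k$ from the chosen quarter is at least the length of that quarter. By (8), for every square $k$,

$$|f(\xi_k)-\bar f|\ge\frac{2^{-k}4^{-\sqrt k}}{k+1},\qquad\text{q.e.d.}$$

For the last theorem we need a consequence of two classical results.

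LEMMA 3. *Every infinite-dimensional Banach space contains a closed subspace $Z$ with continuous functionals $\psi_1,\psi_2,\dots$ on $Z$ such that*

(i) *$\psi_k(z)\to0$ for each $z\in Z$;*

(ii) *if $1\ge\gamma_1\ge\gamma_2\ge\dots$ and $\gamma_k\to0$, then some $z\in Z$ with $\|z\|\le2$ satisfies $\psi_k(z)\ge\gamma_k$ for all $k$.*

*If the space is not reflexive, the $\psi_k$ can be taken linear.*

Proof. Take subspaces $E_1\subset E_2\subset\dots$ with $\dim E_k=k$. Let $Z$ be the closure of their union and put $\psi_k(z)=\operatorname{dist}(z,E_k)$. Then (i) is clear. By Bernstein's lethargy theorem ([11], §2.5), for every non-increasing null sequence $\{\gamma_k\}$ there is a $z\in Z$ with $\operatorname{dist}(z,E_k)=\gamma_k$ for all $k$. Subtracting a nearest point of $E_1$, we get $\|z\|=\gamma_1$. This gives (ii).

In a non-reflexive space, by a theorem of James [12], there are vectors $e_j$ and linear functionals $\psi_k$, all of norm at most $1$, such that $\psi_k(e_j)\ge1/2$ for $k\le j$ and $\psi_k(e_j)=0$ for $k>j$. Let $Z$ be the closed span of the $e_j$. Property (i) holds for finite linear combinations of the $e_j$, hence on $Z$. For (ii) take $z=2\sum_j(\gamma_j-\gamma_{j+1})e_j$, q.e.d.

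THEOREM 5. (a) *A method solving all convex simple problems exists if and only if $B_1$ is reflexive.*

(b) *A method solving all simple problems exists if and only if $B_1$ is finite-dimensional.*

*Both statements hold whether the convergence of $\xi_k$ is understood in norm or weakly.*

Proof. Sufficiency follows from Theorem 3(b), since in both cases $B_1$ is reflexive and $G^2$ is weakly lower semicontinuous.

For necessity, let $B_1$ be infinite-dimensional and fix a method. Write $Y=R\times Y'$ and $y=(s,z)$, and apply Lemma 3 to $Y'$. If $B_1$ is not reflexive, neither is $Y'$, and we take the $\psi_k$ linear. Put

$$D_0=[0,1]\times\{z\in Z:\|z\|\le2\}.$$

We divide the run of the method into phases $j=1,2,\dots$ Suppose that the $k$-th question falls in phase $j$. Put $\gamma_k=2^{-j}$, and put $\ell_k(s)=s$ for even $j$ and $\ell_k(s)=1-s$ for odd $j$. Let

$$D_k=\{(s,z)\in D_{k-1}:\psi_k(z)\ge\gamma_k\ell_k(s)\}.$$

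This set is closed, and it is convex in the non-reflexive case. It is non-empty by (ii), applied to $\gamma_1,\dots,\gamma_k,0,0,\dots$

Answer the question by Lemma 2. Then make a cut at $v'=v$ with $D=D_k$ and $\kappa=(w-v)/(\Lambda+1)$, and decrease $w$ to $v+\kappa/k$. Let $s_k$ be the $s$-coordinate of $\xi_k$. If $\ell_k(s_k)<1/3$, the phase ends.

Every point $(v_\infty,y)$ feasible for $G_\infty$ satisfies, with the numbers $v$ and $\kappa$ of this cut,

$$\kappa\operatorname{dist}(y,D_k)\le v_\infty-v\le\kappa/k .$$

Since the sets $D_k$ are closed and decreasing, it follows that

$$y\in\bigcap_kD_k . \tag{9}$$

Suppose that every phase ends. Then $\gamma_k\to0$, so the $D_k$ have a common point by (ii). By (8) we have constructed a simple problem. But $s_k<1/3$ infinitely often and $s_k>2/3$ infinitely often. Hence $\{\xi_k\}$ does not converge weakly.

Suppose instead that some phase $j$ never ends, and let $\ell$ be the function used in it. Apply (ii) to the sequence which equals $\gamma_k$ before this phase and $0$ afterwards. The resulting $z$, together with the zero $s$ of $\ell$, is a common point of the $D_k$. By (8) we again have a simple problem.

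By (9) and (i), every solution $(v_\infty,s,z)$ of this problem satisfies

$$0\le2^{-j}\ell(s)\le\lim_{k\to\infty}\psi_k(z)=0 .$$

However, $\ell(s_k)\ge1/3$ for all large $k$. Hence $\{\xi_k\}$ does not converge weakly to a solution.

In either case the method fails on a simple problem, and this problem is convex if $B_1$ is not reflexive, q.e.d.

As in [2], the auxiliary problems must be solved globally, and we have counted these problems rather than the work inside them. If $f$ and $p$ are convex, each of them becomes convex after elimination of the $l_i$. The weights $\lambda_i$ never have to be increased, but the required accuracy grows quickly. The stage from which our estimates hold depends on the problem, so they do not provide a stopping rule.

**References**

[1] D. D. Morrison, *Optimization by least squares*, SIAM J. Numer. Anal. 5 (1968), p. 83-88.

[2] S. Grzegórski and H. Popławska, *On a method of optimization*, Zastos. Mat. 14, no. 3 (1974).

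[3] A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander and S. Roy, *Level-set methods for convex optimization*, Math. Program. 174 (2019), p. 359-390.

[4] R. Estrin and M. P. Friedlander, *A perturbation view of level-set methods for convex optimization*, Optim. Lett. 14 (2020); arXiv:2001.06511.

[5] C. Kanzow, D. Steck and D. Wachsmuth, *An augmented Lagrangian method for optimization problems in Banach spaces*, SIAM J. Control Optim. 56 (2018); arXiv:1807.04467.

[6] J. E. Jayne and C. A. Rogers, *Borel selectors for upper semi-continuous set-valued maps*, Acta Math. 155 (1985), p. 41-79.

[7] V. Brattka, M. de Brecht and A. Pauly, *Closed choice and a uniform low basis theorem*, Ann. Pure Appl. Logic 163 (2012), p. 986-1008.

[8] E. Neumann, *Computational problems in metric fixed point theory and their Weihrauch degrees*, Log. Methods Comput. Sci. 11 (4:20) (2015), p. 1-44.

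[9] A. S. Nemirovski and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.

[10] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry*, Springer, 1998.

[11] A. F. Timan, *Theory of approximation of functions of a real variable*, Pergamon Press, 1963.

[12] R. C. James, *Weak compactness and reflexivity*, Israel J. Math. 2 (1964), p. 101-119.

**O ZBIEŻNOŚCI WEDŁUG NORMY PEWNEJ METODY NAJMNIEJSZYCH KWADRATÓW**

STRESZCZENIE

Zmodyfikowano metodę z prac [1] i [2]. Jeżeli zadanie z ograniczeniami ma rozwiązanie, a zadania pomocnicze są rozwiązywane globalnie i dostatecznie dokładnie, to wartości funkcjonału zbiegają geometrycznie do minimum bez założenia ciągłości funkcji $m$. Jeżeli ponadto przestrzeń jest refleksywna, a funkcjonał celu i funkcja kary są słabo półciągłe z dołu, to cały ciąg przybliżeń zbiega według normy do rozwiązania.

W przestrzeni nierefleksywnej żadna metoda z klasy opisanej w punkcie 4 nie zapewnia takiej zbieżności, nawet w klasie zadań wypukłych.
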